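# Bandits with Knapsacks Have No Uniformly Consistent Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandits with knapsacks (BwK) model sequential decisions that consume limited resources. The worst-case regret over $T$ rounds is of order $\sqrt T$, and logarithmic regret is known when the underlying linear program (LP) is non-degenerate. We ask whether one algorithm can have logarithmic regret on every fixed instance, as in classical bandits, and show that it cannot. For a one-parameter family with three resources, every algorithm has regret at least $c\sqrt T$ for infinitely many $T$, at almost every parameter value. The regret is measured against the best policy that knows the distributions, and the instance does not depend on $T$. Three resources are necessary: with at most two, regret $o(\sqrt T)$ is achievable on every instance. Further, we propose WW-LP, a parameter-free algorithm whose regret is $O(\sqrt T)$ on every instance, and $O(\log T)$ unless the rewards and the budgets are both degenerate.

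## 1 Introduction

Many learning systems spend resources as they act. A seller who tests prices depletes an inventory, an advertiser who tests bids depletes a budget, and a sensor that tests transmission modes depletes a battery. In each case, the reward and the consumption of an action are random, and their distributions are initially unknown. The BwK model of Badanidiyuru et al. (2013) captures these problems, and its worst-case regret is well understood.

For bandits without resources, the worst-case rate is pessimistic on every fixed instance. There are *uniformly consistent* algorithms, whose regret on each instance grows more slowly than any power of $T$, and the best of them have logarithmic regret (Lai and Robbins, 1985). For BwK with a time horizon and random consumption, logarithmic bounds have required non-degeneracy assumptions on the LP relaxation. Without these assumptions, the LP value can exceed the reward of every policy by order $\sqrt T$. However, this only shows that the LP is a loose benchmark. It leaves open whether a learner can stay close to the best *policy* that knows the distributions.

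In this paper, we answer this question in the negative. When several resources run out together, an informed policy gains order $\sqrt T$ by choosing between arms that have equal means and different covariances. The right choice depends on which resource has been overspent relative to its mean. A learner sees the amounts spent, but does not know the means precisely enough to tell.

**Our Contributions:**

(i) We construct a family with three resources and one unknown scalar on which every algorithm satisfies $\limsup_T \mathcal R(T)/\sqrt T\ge c>0$ at almost every instance (Theorem 5). The rewards and the optimal LP solutions are the same throughout the family, and may be revealed to the learner.

(ii) We propose width-weighted LP re-solving (WW-LP), which matches this rate on every instance. Its regret is $O(\log T)$ if the optimal resource prices are unique, whatever the ties between arms. It is also $O(\log T)$ if there are no ties, however degenerate the budget (Theorem 4).

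(iii) For at most two resources, we give an algorithm with regret $o(\sqrt T)$ on every instance (Theorem 6). Hence the worst-case rate can be beaten on all fixed instances if and only if there are at most two resources besides time.

## 2 Related Work

Badanidiyuru et al. (2013) introduced BwK and obtained near-optimal worst-case regret against the best informed policy. Agrawal and Devanur (2014) obtained comparable bounds by solving an LP with optimistic estimates in every round. Ferreira et al. (2018) solved an LP with posterior samples, including a version that uses the remaining inventory. WW-LP uses both optimism and the remaining budget. It differs in how it turns the LP solution into an action.

The closest work is that of Flajolet and Jaillet (2015), who set out to obtain distribution-dependent logarithmic bounds for BwK. They did so for a single limited resource, for deterministic consumption, and for random consumption under non-degeneracy assumptions. Li et al. (2021) gave a logarithmic bound for any number of resources when the LP solution is unique and non-degenerate. Burnetas et al. (2015) gave asymptotically optimal policies for known costs. Sankararaman and Slivkins (2021) proved a logarithmic bound against the best fixed distribution when there is one resource besides time and a single arm is optimal. They also proved $\Omega(\sqrt T)$ lower bounds outside this case, using instances that vary with $T$. Lower bounds of that form hold for classical bandits as well, and do not exclude logarithmic regret on each fixed instance. To our knowledge, Theorem 5 is the first result that excludes it.

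In online allocation with known distributions, where each request is seen before the decision, constant regret is possible without non-degeneracy (Arlotto and Gurvich, 2019; Bumpensanti and Wang, 2020; Vera and Banerjee, 2021). Our upper bound adapts the compensated coupling of Vera and Banerjee, which charges only those actions that disagree with a hindsight LP. In our setting the constraint matrix is unknown, and the hindsight LP depends on the learner's own actions. Our lower bound combines Lindeberg's replacement method with Le Cam's two-point method.

## 3 Model and Objectives

### 3.1 Resource Model

There are $K$ arms and $m$ resources, not counting time. A pull of arm $a$ returns a reward in $[0,1]$ and a consumption vector in $[0,1]^m$. The pair is drawn from a fixed distribution, independently of earlier pulls, and has means $r_a$ and $\mu_a$. Let $A$ be the matrix with columns $\mu_a$. As usual, one arm is a *null arm* with zero reward and zero consumption. An *instance* is the list of these distributions.

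The learner knows the horizon $T$ and the budget vector $B$. It pulls one arm per round and observes the outcome. The process ends after $T$ rounds, or at the first pull that takes the total consumption of some resource above its budget. That last pull is unpaid. Unless stated otherwise, $B=Tb$ for a fixed $b\in(0,1]^m$.

### 3.2 Optimal Allocation and Regret

Let $\mathrm{OPT}(T)$ be the supremum of the expected total reward over *informed* policies, which know the instance but not future outcomes. The regret of a learner with expected total reward $\mathrm{REW}(T)$ is
$$\mathcal R(T)=\mathrm{OPT}(T)-\mathrm{REW}(T)\ge0 .$$
The learner may depend arbitrarily on $T$ and $B$. Constants in asymptotic statements may depend on the instance and on $b$.

For $s\ge0$ rounds and a budget $\beta\ge0$, the LP relaxation is
$$J(s,\beta)=\max\Big\{r\cdot x:\ x\ge0,\ \sum_ax_a=s,\ Ax\le\beta\Big\}.\tag{1}$$
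The null arm makes it feasible. We write $X(s,\beta)$ for its set of optimal solutions, and put $J^*=J(1,b)$ and $X^*=X(1,b)$. By duality,
$$J^*=\min_{\lambda\ge0}\Big\{\lambda\cdot b+\max_a(r_a-\lambda\cdot\mu_a)\Big\}.$$
The minimizers form a polytope $\Lambda^*$ of *optimal prices*. Define $h(z)=\max_{\lambda\in\Lambda^*}\lambda\cdot z$. Since $J(1,\cdot)$ is concave and piecewise linear with superdifferential $\Lambda^*$ at $b$, there is $\epsilon_0>0$ such that, for all $z\le Tb$,
$$J(T,Tb-z)\le TJ^*-h(z),\quad\text{with equality if }\|z\|_\infty\le\epsilon_0T.\tag{2}$$

## 4 Width-Weighted LP Re-solving

### 4.1 Algorithm

In each round, WW-LP plans all the remaining rounds with an optimistic LP. It then pulls the arm that contributes most to the uncertainty of the plan. Either this arm is poorly estimated, so that the pull is useful exploration, or its planned use is much larger than the error of the entire plan. The algorithm does not need to know which case holds.

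> **Algorithm 1: WW-LP**
>
> **Input:** horizon $T$, budget $B$.
>
> **Initialize:** $L=2\log(2K(m+1)T)$, $\beta=B$, counts $n_a=0$, empirical means $\hat r_a=0$ and $\hat\mu_a=0$.
>
> **For** $t=1,\dots,T$, until the process ends:
>
> 1. Set $s=T-t+1$ and $w_a=\sqrt{L/\max\{1,\min(n_a,s)\}}$.
> 2. Find $\hat x\ge0$ that maximizes $\sum_a(\hat r_a+w_a)\hat x_a$, subject to $\sum_a\hat x_a=s$ and $\sum_a(\hat\mu_{ai}-w_a)\hat x_a\le\beta_i$ for every resource $i$.
> 3. Pull $a_t\in\arg\max_a \hat x_aw_a$.
> 4. Subtract the observed consumption from $\beta$. Update the count and the empirical means of $a_t$.

### 4.2 Structural Properties

The LP can be degenerate in two different ways.

**Ties:** An instance is *tie-free* if $X(s,\beta)$ is a single point for all $s,\beta\ge0$. A tie requires $r$ to be orthogonal to an edge of a feasible polytope of (1), and these edges have finitely many directions. Hence, for each $A$, all reward vectors outside finitely many hyperplanes are tie-free.

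**Kinks:** The budget rate $b$ is *regular* if $\Lambda^*$ is a single point. Otherwise $J(1,\cdot)$ has a kink at $b$. For each instance, all $b$ outside finitely many hyperplanes are regular. The existence of a non-degenerate optimal basic solution implies regularity.

### 4.3 Computational Complexity

WW-LP solves one LP per round, with $K$ nonnegative variables and $m+1$ constraints. It stores $O(Km)$ numbers and takes no gap or condition number as input.

## 5 Theoretical Analysis

### 5.1 Preliminaries

We draw a *stack* of $T$ independent outcomes for each arm in advance, and let the $j$th pull of an arm reveal its $j$th entry. Let $c_{a,j}$ be the consumption in that entry. The *noise* of a count vector $N$ is
$$M(N)=\sum_a\sum_{j\le N_a}(c_{a,j}-\mu_a).$$
The *final counts* $N$ of a policy record its paid pulls, with all other rounds counted as null pulls. Thus $\sum_aN_a=T$ and
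$$AN\le B-M(N).\tag{3}$$
Once the unpaid pull is included, the centered rewards and consumptions are martingale differences. Therefore every policy satisfies
$$|\mathrm{REW}-\mathbb E\,r\cdot N|\le1,\qquad\|\mathbb EM(N)\|_\infty\le1,\qquad\mathbb E\|M(N)\|=O(\sqrt T).\tag{4}$$
Unmarked norms are Euclidean. We use two classical results.

**Lemma 1** (Hoffman, 1952). *There is $H\ge1$, depending only on $(A,r)$, with the following property. For all $s,\beta\ge0$, $v\le J(s,\beta)$ and $x\ge0$, some feasible point $y$ of (1) has $r\cdot y\ge v$ and*
$$\|x-y\|_1\le H\max\Big\{\Big|\sum_ax_a-s\Big|,\ \|(Ax-\beta)_+\|_\infty,\ (v-r\cdot x)_+\Big\}.$$

Taking $v=0$ shows that $J$ is $H$-Lipschitz in the supremum norm. Taking $v=J(s,\beta)$ bounds the distance from $x$ to $X(s,\beta)$.

**Lemma 2** (Hoeffding, 1963). *Let $\mathcal G$ be the event that, in every block of $j$ consecutive entries of every stack, the total reward and each total consumption are within $\sqrt{Lj}$ of their means. Then $\mathbb P(\mathcal G^c)\le 2K(m+1)T^2e^{-2L}\le T^{-2}$.*

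On $\mathcal G$, the Cauchy–Schwarz inequality gives, for all count vectors,
$$\|M(N)-M(N')\|_\infty\le\sqrt{KL\|N-N'\|_1}.\tag{5}$$

### 5.2 Upper Bounds

**Theorem 3.** *For every instance there is $C_0$, depending only on $(A,r)$, such that the following holds whenever $\min_iB_i\ge C_0L$. Almost surely on $\mathcal G$, the final counts of WW-LP satisfy*
$$r\cdot N\ge J(T,B-M(N))-C_0L .$$

*Sketch of the proof:* By Lemma 1, the plan $\hat x$ is within $O(\sum_a\hat x_aw_a)$ of an optimal solution of the remaining hindsight LP. If the pulled arm has a small width, that solution also uses the arm, and the pull costs nothing. Only $O(L)$ pulls have a large width. The full proof is in Sec. 7.1.

**Theorem 4.** *The regret of WW-LP satisfies the following bounds.*

*(a) For every instance and every $b$, $\mathcal R(T)=O(\sqrt T)$.*

*(b) If $b$ is regular, then $\mathcal R(T)=O(\log T)$.*

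*(c) If the instance is tie-free, there is $C$, depending only on $(A,r)$, such that $\mathcal R(T)\le C\log T$ for all $T\ge2$ and all budgets with $\min_iB_i\ge C\log T$.*

*Sketch of the proof:* By Theorem 3 and (2), WW-LP falls short of the LP value by at most $\mathbb Eh(M(N))+O(\log T)$. This gives (a), and gives (b) because $h$ is then linear. Without ties, any better allocation on the same stacks must have almost the same counts, which gives (c). The full proof is in Sec. 7.2.

### 5.3 Lower Bound

Let $Q(\mu,v)$ be the distribution on $\{0,\frac12,1\}$ with mean $\mu$ and variance $v$. It puts mass $q=4(\mu-\mu^2-v)$ on $\frac12$ and mass $\mu-q/2$ on $1$. Fix $\eta\in(0,\frac1{50}]$. For $\theta\in\Theta=[-\frac1{50},\frac1{50}]$, put $p_1=\frac12+\theta$ and $p_2=\frac12$.

The instance $\nu_\theta$ consists of the null arm and the three arms in Table 1. Rewards are deterministic, and different resources are consumed independently. Every atom of every $Q$ in the table has mass at least $1/5$.

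**Table 1.** The instance $\nu_\theta$, with $b=(\frac12,\frac12,\frac12)$.

| Arm | Reward | Resource 1 | Resource 2 | Resource 3 |
|---|---|---|---|---|
| $o$ | $1/4$ | $Q(p_1,\ p_1^2/2)$ | $Q(p_2,\ p_2^2/2)$ | $0$ |
| $+$ | $1$ | $Q(1-p_1,\ (1+\eta)p_1^2/2)$ | $Q(1-p_2,\ (1-\eta)p_2^2/2)$ | $1$ |
| $-$ | $1$ | $Q(1-p_1,\ (1-\eta)p_1^2/2)$ | $Q(1-p_2,\ (1+\eta)p_2^2/2)$ | $1$ |

For every $\theta$, the optimal LP solutions are those with $x_o=x_++x_-=\frac12$.

**Theorem 5.** *There are absolute constants $\eta,c>0$ such that, for every algorithm and Lebesgue-almost every $\theta\in\Theta$, the regret on $\nu_\theta$ satisfies*
$$\limsup_{T\to\infty}\frac{\mathcal R_\theta(T)}{\sqrt T}\ge c .$$

Adding unused resources extends the theorem to every $m\ge3$.

*Sketch of the proof:* The loss relative to the LP is proportional to $\max(0,Z_1,Z_2)$, where $Z$ is the normalized noise in the first two resources. To first order in $\eta$, it is best to put the smaller variance on the resource whose noise is currently larger. A change of order $T^{-1/2}$ in $\theta$ can reverse this comparison on the same data, and cannot be detected reliably. Hence the regret is large at one of any two parameters at that distance. Integration over $\theta$ turns this into a statement about fixed instances. The full proof is in Sec. 7.3.

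### 5.4 At Most Two Resources

**Theorem 6.** *For $m\le2$, there is an algorithm with $\mathcal R(T)=o(\sqrt T)$ for every instance and every $b$.*

*Sketch of the proof:* If $\dim\Lambda^*\le1$, only one direction of the noise matters, and it suffices to minimize its variance without adaptation. If $\dim\Lambda^*=m$, every optimal arm has mean consumption exactly $b$. The learner can then observe the noise and control it as an informed policy would. For $m\le2$ these cases are exhaustive. The full proof is in Sec. 7.4.

## 6 Conclusions and Future Work

We have shown that the classical separation between worst-case and fixed-instance regret fails for BwK. With three or more resources, $\sqrt T$ is the best rate that one algorithm can guarantee on all fixed instances. The obstruction needs both a tie and a kink, and WW-LP has logarithmic regret when either is absent.

Two questions remain. For one or two resources, we have proved only $o(\sqrt T)$ regret on instances with both a tie and a kink, and the exact rate there is open. Further, our logarithmic bounds depend on a Hoffman constant, and we have not tried to optimize this dependence.

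## 7 Appendices

### 7.1 Proof of the Hindsight Bound (Theorem 3)

Let $\mu_{\min}$ be the smallest positive entry of $A$, or $1$ if there is none. Set
$$w_0=\min\Big\{\frac1{4H^2K^{3/2}},\frac{\mu_{\min}}{3K}\Big\},\qquad U=\frac{3KL}{w_0^2}.$$
Call a round *precise* if $w_{a_t}\le w_0$. In any other round $\min(n_{a_t},s)<L/w_0^2$, so there are at most $U$ imprecise rounds. We take $C_0\ge U/L$, so that $B_i\ge U$, and work on $\mathcal G$.

Let $s_t$, $\beta_t$ and $N_t$ be the remaining time, the remaining budget and the counts at the start of round $t$. Put $e_t=\sum_a\hat x_aw_a$. Every empirical mean of arm $a$ is within $w_a$ of its true value. Hence every feasible point of (1) at $(s_t,\beta_t)$ is feasible in step 2, with at least the same objective value. It follows that
$$A\hat x\le\beta_t+2e_t\mathbf 1,\qquad r\cdot\hat x\ge J(s_t,\beta_t)-2e_t.\tag{6}$$
The inequality $w_a\ge\sqrt{L/s_t}$ and the choice of $a_t$ give
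$$e_t\ge\sqrt{Ls_t}\ge1,\qquad\hat x_{a_t}\ge\frac{e_t}{Kw_{a_t}}.\tag{7}$$

**Precise rounds cost nothing.** Let $\tau$ be the number of paid pulls. For $t\le\tau+1$, define $\gamma_t=B-M(N)-AN_t$, which is nonnegative by (3). For $t\le\tau$, let
$$\ell_t=J(s_t,\gamma_t)-J(s_t-1,\gamma_t-\mu_{a_t})-r_{a_t}.$$
The Lipschitz property gives $\ell_t\le H$. Since $\gamma_{t+1}=\gamma_t-\mu_{a_t}$ and $J(s,\cdot)\le s$, telescoping gives
$$J(T,B-M(N))-r\cdot N\le\sum_{t\le\tau}\ell_t+(T-\tau).\tag{8}$$

We have $\gamma_t-\beta_t=M(N_t)-M(N)$ and $\|N-N_t\|_1=s_t$. By (5) and (7), $\|\gamma_t-\beta_t\|_\infty\le\sqrt K e_t$. By (6), the point $\hat x$ therefore violates feasibility and optimality at $(s_t,\gamma_t)$ by at most $3H\sqrt Ke_t$. Lemma 1 gives $y\in X(s_t,\gamma_t)$ with $\|y-\hat x\|_1\le3H^2\sqrt Ke_t$. In a precise round,
$$y_{a_t}\ge4H^2\sqrt Ke_t-3H^2\sqrt Ke_t\ge1.$$
Removing one unit of $a_t$ from $y$ gives a feasible point at $(s_t-1,\gamma_t-\mu_{a_t})$, so $\ell_t\le0$. Hence $\sum_t\ell_t\le HU$.

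**The process does not end much too early.** Suppose resource $i$ is exceeded in round $\tau+1$. Arms with $\mu_{ai}=0$ almost surely do not consume it, and imprecise rounds consume at most $U\le B_i$ of it. Hence there is a last precise round $t\le\tau+1$ with $\mu_{a_ti}>0$. At most $1+U$ units are consumed from round $t$ on, so $\beta_{t,i}<1+U$. On the other hand, (6) and (7) give
$$\beta_{t,i}\ge\mu_{\min}\hat x_{a_t}-2e_t\ge e_t\ge\sqrt{Ls_t}.$$
Therefore $T-\tau\le s_t\le(1+U)^2/L$. The right side of (8) is at most $HU+(1+U)^2/L$, which is at most $C_0L$ for a suitable $C_0$. ∎

### 7.2 Proof of the Regret Bounds (Theorem 4)

By (2), (3) and (4), every policy, with its own final counts $N$, satisfies
$$\mathrm{REW}\le TJ^*-\mathbb Eh(M(N))+1.\tag{9}$$
Since $h(z)\ge\lambda\cdot z$ for any fixed $\lambda\in\Lambda^*$, (4) gives $\mathrm{OPT}\le TJ^*+O(1)$.

For large $T$, (5) gives $\|M(N)\|_\infty\le\epsilon_0T$ on $\mathcal G$. The event $\mathcal G^c$ contributes $O(1/T)$ to the expectations. By Theorem 3 and (2), WW-LP satisfies
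$$\mathrm{REW}\ge TJ^*-\mathbb Eh(M(N))-O(\log T).\tag{10}$$
By (4), the expectation in (10) is $O(\sqrt T)$ in general, and $O(1)$ if $h$ is linear. This proves (a) and (b).

For (c), run any informed policy on the same stacks as WW-LP. Let $N'$ be its final counts, and put $D=\|N-N'\|_1$. Work on $\mathcal G$ and suppose that $r\cdot N'>r\cdot N$. Let $\gamma=B-M(N)$, and let $y$ be the only point of $X(T,\gamma)$.

By Theorem 3, both $r\cdot N$ and $r\cdot N'$ are at least $J(T,\gamma)-C_0L$. By (3) and (5), we have $AN\le\gamma$ and $AN'\le\gamma+\sqrt{KLD}\,\mathbf 1$. Applying Lemma 1 to both vectors gives
$$D\le\|N-y\|_1+\|N'-y\|_1\le2HC_0L+H\sqrt{KLD}.$$
Thus $r\cdot N'-r\cdot N\le D\le(4HC_0+H^2K)L$. Taking expectations, and using Lemma 2 and (4), proves (c). ∎

### 7.3 Proof of the Lower Bound (Theorem 5)

Let $T=2n$, so that each budget equals $n$, and take $n$ large. In this proof, $C$ and $c_0,c_1,\dots$ are positive constants that do not depend on $n$, $\theta$, $\eta$ or the algorithm.

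For a pull of arm $a$ with consumption $(y_1,y_2,y_3)$, define its *normalized noise* $\zeta\in\mathbb R^2$ by $\zeta_i=\sqrt2(y_i-\mu_{ai})/p_i$. It is bounded and centered. Its covariance is the identity for arm $o$, and $\mathrm{diag}(1+\sigma\eta,1-\sigma\eta)$ for the *signed* arm $\sigma=\pm1$. Put $g(z)=\max(0,z_1,z_2)$.

**Step 1: An auxiliary problem.** A *sign rule* first sees all $2n$ entries of stack $o$. It then makes $n$ signed pulls $\sigma_1,\dots,\sigma_n$, adaptively, possibly at random, and with no budget constraint. Let $Z_0$ be the total normalized noise of the first $n$ entries of stack $o$. Let $Z_k=Z_{k-1}+\zeta_k$, where $\zeta_k$ is the normalized noise of the $k$th signed pull. The cost of the rule is $W_\theta(\sigma)=\mathbb E_\theta\, g(Z_n)$.

The learner induces a sign rule $\sigma$. We simulate the learner and let $\sigma_k$ be its $k$th signed pull, or $+1$ if it makes fewer than $k$ of them. This rule does not depend on $\theta$. Let $\sigma^*$ be the informed rule that chooses $-1$ if $Z_{k-1,1}>Z_{k-1,2}$, and $+1$ otherwise. We claim that
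$$4\sqrt2\,\mathcal R_\theta(2n)\ge W_\theta(\sigma)-W_\theta(\sigma^*)-Cn^{2/5}.\tag{11}$$

Consider first the learner. Put $d_0=n-N_o$ and $d_1=n-N_+-N_-$. Resource 3 gives $d_1\ge0$, and the horizon gives $d_0+d_1\ge0$. For $i=1,2$, (3) gives
$$\frac{M_i(N)}{p_i}\le d_0+\frac{1-p_i}{p_i}d_1\le d_0+2d_1.$$
Let $Z(N)$ be the total normalized noise of the paid pulls. The *loss* $\frac54n-r\cdot N=d_1+d_0/4$ is then at least $g(Z(N))/(4\sqrt2)$. It is also at least $(|d_0|+d_1)/4$. On $\mathcal G$, (5) gives
$$\|Z(N)-Z_n\|\le C\sqrt{L(|d_0|+d_1)},\qquad\|Z_n\|\le C\sqrt{Ln}.$$
We use the first bound on the loss if $|d_0|+d_1\le n^{2/3}$, and the second otherwise. In both cases, the loss is at least $g(Z_n)/(4\sqrt2)-Cn^{2/5}$.

Next, let $d=\lceil n^{2/3}\rceil$ and consider the following informed policy. It pulls $o$ exactly $n-d$ times, and privately simulates $d$ further outcomes of $o$ to form $Z_0$. It then follows $\sigma^*$ for $n$ pulls, and finally pulls $o$ until the process ends. The resulting $Z_n$, defined from the stacks even if the process ends earlier, has the law that it has under $\sigma^*$ in the auxiliary problem.

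For $n-d\le j\le n$, let $Z^{(j)}$ be the normalized noise of $j$ real pulls of $o$ together with these $n$ signed pulls. With probability $1-O(n^{-2})$, we have $\|Z_n\|\le C\sqrt{Ln}$ and $|g(Z^{(j)})-g(Z_n)|\le C\sqrt{Ld}$ for all such $j$. These $j+n$ pulls fit the budgets exactly when $g(Z^{(j)})/\sqrt2\le n-j$. This holds for
$$n-j=\big\lceil g(Z_n)/\sqrt2+C\sqrt{Ld}\big\rceil\le d .$$
Consumption is nonnegative, so all these pulls are then paid. The loss is thus at most $g(Z_n)/(4\sqrt2)+Cn^{2/5}$. All quantities are $O(n)$ on the exceptional events, so (4) gives (11).

**Step 2: Expansion of the cost.** Let $u_s(z)=\mathbb Eg(z+\sqrt sG)$, where $G$ is a standard Gaussian vector in $\mathbb R^2$. Since $g$ is Lipschitz, the third derivatives of $u_s$ are bounded by $C/s$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. We have
$$(\partial_1+\partial_2)u_s(z)=1-\Phi(-z_1/\sqrt s)\,\Phi(-z_2/\sqrt s).$$
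Applying $\partial_1-\partial_2$ gives
$$(\partial_{11}-\partial_{22})u_s(z)=\frac{\psi(z/\sqrt s)}{\sqrt s},\qquad\psi(x)=\phi(x_1)\Phi(-x_2)-\phi(x_2)\Phi(-x_1).$$
The function $\psi$ is bounded and Lipschitz. It has the sign of $x_1-x_2$, because the Gaussian hazard rate $\phi(x)/\Phi(-x)$ is strictly increasing.

Put $s_k=n-k+1$ and $\psi_k=\psi(Z_{k-1}/\sqrt{s_k})$. We expand $u_{s_k}(Z_{k-1}+\zeta_k)$ and $u_{s_k}(Z_{k-1}+G)$ to second order. The mean of the latter over $G$ is $u_{s_k+1}(Z_{k-1})$. Conditionally on the past and on $\sigma_k$,
$$\mathbb E\,u_{s_k}(Z_k)-u_{s_k+1}(Z_{k-1})=\frac{\eta\,\sigma_k\psi_k}{2\sqrt{s_k}}+O(1/s_k).$$
Summing over $k$ and using $|u_1-g|\le C$, we obtain for every sign rule
$$W_\theta(\sigma)=\mathbb E\,u_{n+1}(Z_0)+\frac\eta2\sum_{k=1}^n\frac{\mathbb E[\sigma_k\psi_k]}{\sqrt{s_k}}+O(\log n).\tag{12}$$

The law of either signed arm is within total variation $C\eta$ of their common law at $\eta=0$. Conditionally on the past, we can therefore couple $\zeta_k$ with a variable $\zeta_k^0$ from that common law, so that they differ with probability at most $C\eta$. Let $Z_k^0=Z_0+\sum_{j\le k}\zeta^0_j$. The law of $Z^0$ does not depend on the sign rule. Moreover, $Z-Z^0$ is a martingale, so
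$$\mathbb E\|Z_k-Z_k^0\|^2\le C\eta n.\tag{13}$$
Consequently, the values of $\mathbb E|\psi_k|$ under any two sign rules differ by at most
$$C\min\{1,\sqrt{\eta n/s_k}\}\le C(\eta n/s_k)^{1/4}.$$

Now $\sigma_k\psi_k=-|\psi_k|+2(\sigma_k\psi_k)_+$, and the last term vanishes under $\sigma^*$. Since $\sum_ks_k^{-3/4}\le4n^{1/4}$, (12) gives
$$W_\theta(\sigma)-W_\theta(\sigma^*)\ge\frac{\eta}{\sqrt n}\sum_{k\le n/2}\mathbb E_\theta(\sigma_k\psi_k)_+-C\eta^{5/4}\sqrt n-C\log n.\tag{14}$$

**Step 3: The learner often chooses the wrong sign.** Suppose that $\theta$ and $\theta'=\theta+3/\sqrt n$ both lie in $\Theta$, and fix $k\le n/2$. Primes denote quantities computed from the same data with $\theta'$ in place of $\theta$.

The mean that is subtracted from the consumption of resource 1 to form $Z_{k-1}$ is $np_1+(k-1)(1-p_1)$. Hence
$$Z'_{k-1,1}=\frac{p_1Z_{k-1,1}-3\sqrt2\,s_k/\sqrt n}{p_1'},\qquad Z'_{k-1,2}=Z_{k-1,2}.$$
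Let $E_k$ be the event that $Z_{k-1}/\sqrt n\in[1,2]\times[-\frac12,\frac12]$. Since $s_k/n\in[\frac12,1]$ and $p_1\le p'_1\in[0.48,0.52]$, on this event
$$Z'_{k-1}/\sqrt n\in[-9,-2]\times[-\tfrac12,\tfrac12].$$
The two boxes lie strictly on opposite sides of the diagonal. By compactness, $\psi_k\ge c_0$ and $\psi'_k\le-c_0$ on $E_k$.

Under $\theta$, the coordinates of $Z^0_{k-1}$ are independent. Each is a sum of $n+k-1$ independent, bounded, centered variables of unit variance. By the Berry–Esseen theorem, $Z^0_{k-1}/\sqrt n$ lies in $[\frac54,\frac74]\times[-\frac14,\frac14]$ with probability at least $2c_1$. By (13) and Markov's inequality, $\mathbb P_\theta(E_k)\ge2c_1-C\eta\ge c_1$ when $\eta$ is small.

A sign rule sees at most $3n$ outcomes. Each takes nine values, whose probabilities are at least $1/25$ and are $C$-Lipschitz in $\theta$. Each outcome therefore multiplies the second moment of the likelihood ratio by at most $1+C/n$. Since the learner's rule does not depend on $\theta$,
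$$\mathbb E_{\theta'}\big[(d\mathbb P_\theta/d\mathbb P_{\theta'})^2\big]\le(1+C/n)^{3n}\le 1/c_2.$$
By Cauchy–Schwarz, $\mathbb P_{\theta'}(F)\ge c_2\mathbb P_\theta(F)^2$ for every event $F$.

One of the events $E_k\cap\{\sigma_k=1\}$ and $E_k\cap\{\sigma_k=-1\}$ has $\mathbb P_\theta$-probability at least $c_1/2$. Thus
$$\mathbb E_\theta(\sigma_k\psi_k)_++\mathbb E_{\theta'}(\sigma_k\psi'_k)_+\ge c_0\big[\mathbb P_\theta(E_k,\sigma_k=1)+\mathbb P_{\theta'}(E_k,\sigma_k=-1)\big]\ge c_3.$$
Combining this with (11) and (14) gives
$$\mathcal R_\theta(2n)+\mathcal R_{\theta'}(2n)\ge(c_4\eta-C\eta^{5/4})\sqrt n-Cn^{2/5}.$$
We now fix $\eta$ small enough that the coefficient of $\sqrt n$ is positive. Then there is an absolute $c>0$ such that, for all large $n$ and all such $\theta$,
$$\mathcal R_\theta(2n)+\mathcal R_{\theta+3/\sqrt n}(2n)\ge2c\sqrt{2n}.\tag{15}$$

**Step 4: Fixed instances.** Let $f_n(\theta)=\min\{\mathcal R_\theta(2n)/\sqrt{2n},\,2c\}$. This function is nonnegative. It is also continuous, since the learner's expected reward is a polynomial in $\theta$ and $\mathrm{OPT}$ is a maximum of finitely many polynomials.

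By (15), $f_n(\theta)+f_n(\theta+3/\sqrt n)\ge2c$. Hence $\liminf_n\int_If_n\ge c|I|$ for every interval $I\subseteq\Theta$. Since the $f_n$ are uniformly bounded, the reverse Fatou lemma gives $\int_I\limsup_nf_n\ge c|I|$. By Lebesgue's differentiation theorem, $\limsup_nf_n\ge c$ almost everywhere. ∎

### 7.4 Proof of the Two-Resource Bound (Theorem 6)

Let $S$ be the set of arms used by some point of $X^*$. Complementary slackness gives
$$r_a+\lambda\cdot(b-\mu_a)=J^*\qquad(a\in S,\ \lambda\in\Lambda^*).$$
Call the instance *centered* if $\mu_a=b$ for all $a\in S$. In that case $r_a=J^*$ on $S$. If $\dim\Lambda^*=m$, the identity above shows that the instance is centered. Since $m\le2$, every other instance has $\dim\Lambda^*\le1$.

**The benchmark.** Fix an informed policy whose expected reward is within $1$ of $\mathrm{OPT}$, and let $N^*$ be its final counts. Let $M^*$ be its total noise including the unpaid pull, which is the final value of a martingale. By (9),
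$$\mathrm{OPT}\le TJ^*-\mathbb Eh(M^*)+O(1).\tag{16}$$
By (10), $\mathbb E[TJ^*-r\cdot N^*]\le O(\sqrt T)$. By (2) and (3), $TJ^*-r\cdot N^*\ge h(M(N^*))$. So, by (4), the positive part of $TJ^*-r\cdot N^*$ also has mean $O(\sqrt T)$. Lemma 1 now gives
$$\mathbb E\,\mathrm{dist}_1(N^*,TX^*)=O(\sqrt T).\tag{17}$$

The algorithm has three phases. Put $\delta=1/\lceil\log T\rceil$ and take $T$ large. Whenever an instruction is undefined, the algorithm plays the null arm.

**Phase 1: Identifying the structure.** Pull each arm $\lceil T^{1/3}\rceil$ times. With probability $1-O(T^{-2})$, all first and second moments are estimated within $T^{-1/7}$. The same holds for the polylogarithmically many grid probabilities defined below. We condition on data for which these bounds hold. All error terms below are uniform over such data.

Write (1) at $(1,b)$ in standard form, with slack variables. By Cramer's rule, the signs of finitely many polynomials in $(A,r)$ determine the *optimal bases*, meaning those that are both primal and dual feasible, and the supports of their basic solutions. Include the polynomials $\mu_{ai}-b_i$ in this list. Evaluate each polynomial at the estimates, and declare it zero if its absolute value is below $T^{-1/8}$. For large $T$, all the resulting signs are correct.

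Every vertex of $X^*$ is the primal solution $x^I$ of some optimal basis $I$, and every vertex of $\Lambda^*$ is the price vector $\lambda^I$ of some optimal basis. The learner thus knows $S$ and whether the instance is centered. It also has estimates $\hat x^I$ and $\hat\lambda^I$ with error $O(T^{-1/7})$. We set $\hat x^I$ to zero outside the support of $x^I$.

**Phases 2 and 3: Reduction to the noise.** On a centered instance, Phase 2 makes $T'=\lfloor(1-\delta)T\rfloor$ pulls in $S$. Otherwise it selects an optimal basis $I$ and pulls each arm $a$ exactly $\lfloor(1-\delta)T\hat x_a^I\rfloor$ times. Both choices are specified below. Let $N^{(2)}$ and $M^{(2)}$ be the counts and the noise of this phase, run to completion on the stacks. Phase 3 runs WW-LP afresh with the remaining time and budget.

With probability $1-O(T^{-2})$, we have $\|M^{(2)}\|=O(\sqrt{TL})$. Phase 3 then starts with $(1+o(1))\delta T$ rounds and budgets of at least $\delta Tb_i/2$, so Theorem 3 applies to it.

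On this event, for any $x^*\in X^*$, Lemma 1 gives $y\in X(T,Tb-M^{(2)})$ with $\|y-Tx^*\|_1=O(\sqrt{TL})=o(\delta T)$. We may arrange that $y\ge N^{(2)}$. In the non-centered case, take $x^*=x^I$. In the centered case, redistribute the mass of $y$ within $S$, where all arms have the same means. It follows that
$$r\cdot N^{(2)}+J\big(T-\|N^{(2)}\|_1,\ Tb-M^{(2)}-AN^{(2)}\big)\ge r\cdot y=TJ^*-h(M^{(2)}).$$
The arguments of $J$ here differ from those in Theorem 3 for Phase 3 in two ways. Phase 1 uses $O(T^{1/3})$ of time and resources, and the noise of Phase 3 has expected norm $O(\sqrt{\delta T})$. Since $J$ is Lipschitz,
$$\mathrm{REW}\ge TJ^*-\mathbb Eh(M^{(2)})-o(\sqrt T).$$
By (16), it remains to choose Phase 2 so that
$$\mathbb Eh(M^{(2)})\le\mathbb Eh(M^*)+o(\sqrt T).\tag{18}$$

**The non-centered case.** Here $\Lambda^*$ is a segment, possibly a point. Let $v$ be the difference of its endpoints. For any centered random vector $M$, we have $\mathbb Eh(M)=\frac12\mathbb E|v\cdot M|$. Put
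$$\sigma_a^2=\mathrm{Var}(v\cdot c_{a,1})=\max_{I,I'}\mathrm{Var}\big((\lambda^I-\lambda^{I'})\cdot c_{a,1}\big),\qquad\sigma_*^2=\min_{x\in X^*}\sum_ax_a\sigma_a^2,$$
where the maximum is over optimal bases.

The learner selects the optimal basis that minimizes the plug-in estimate of $\sum_ax_a^I\sigma_a^2$. Then $v\cdot M^{(2)}$ is a sum of independent, bounded, centered variables with total variance $(\sigma_*^2+o(1))T$. The central limit theorem and uniform integrability give
$$\mathbb E|v\cdot M^{(2)}|=\big(\sigma_*\sqrt{2/\pi}+o(1)\big)\sqrt T.$$
If $\sigma_*=0$, this proves (18).

Otherwise, fix $0<\sigma<\sigma_*$. By (17), the predictable quadratic variation of the martingale ending in $v\cdot M^*$ reaches $\sigma^2T$ with probability tending to one. Stop the martingale when this first happens. We use the martingale central limit theorem (Hall and Heyde, 1980, Chapter 3): if the increments are uniformly bounded, and the predictable quadratic variation divided by $T$ tends in probability to $\sigma^2$, then the final value divided by $\sqrt T$ tends in law to $\mathcal N(0,\sigma^2)$. Stopping cannot increase the expected absolute value. Hence
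$$\liminf_T\mathbb E|v\cdot M^*|/\sqrt T\ge\sigma\sqrt{2/\pi}.$$
Letting $\sigma\uparrow\sigma_*$ proves (18).

**The centered case.** For $a\in S$, the noise $\xi$ of a pull is its consumption minus $b$, so the learner observes it. The learner converts $\xi$ into a point $\xi'$ of the grid $\Gamma=(\delta\mathbb Z\cap[-1,1])^m$. With probability $1-\delta$ it rounds each coordinate at random without bias, and otherwise it draws $\xi'$ uniformly from $\Gamma$. The law $P_a$ of $\xi'$ is centered, each of its atoms has mass at least $\delta/|\Gamma|$, and $\mathbb E\|\xi'-\xi\|^2=O(\delta)$.

Applying this conversion to the Phase 1 data gives an estimate $\hat P_a$, with error at most $T^{-1/7}$ at each grid point. Let $\omega_a$ be a measure of largest total mass on $\Gamma$ that has zero first moment and satisfies $0\le\omega_a\le\hat P_a-T^{-1/7}$. For large $T$, the measure $(1-\delta)P_a$ is a candidate. Thus $P_a-\omega_a$ is a nonnegative measure with zero first moment and mass at most $\delta$. Let $\tilde P_a$ be $\omega_a$ with the missing mass placed at the origin.

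Set $\hat h(z)=\max_I\hat\lambda^I\cdot z$ and $\kappa=\sqrt{\delta T}$. Define
$$V_0(z)=\min_y\Big\{\hat h(y)+\frac{\|z-y\|^2}{2\kappa}\Big\},\qquad V_j(z)=\min_{a\in S}\int V_{j-1}(z+\xi)\,\tilde P_a(d\xi).$$
Since $\hat h$ has a bounded Lipschitz constant,
$$|V_0(z)-h(z)|=O\big(\kappa+T^{-1/7}\|z\|\big).\tag{19}$$
The function $V_0(z)-\|z\|^2/(2\kappa)$ is a minimum of affine functions, and hence concave. This property is preserved by shifts, averages and minima, so it holds for every $V_j$. Jensen's inequality then gives
$$\int V_j(z+\xi)\,(P_a-\tilde P_a)(d\xi)=\int\big[V_j(z+\xi)-V_j(z)\big](P_a-\omega_a)(d\xi)\le\frac{m\delta}{2\kappa}.\tag{20}$$

In Phase 2, the learner keeps the sum $z$ of the converted noises. With $j$ pulls left, it pulls an arm that attains the minimum in $V_j(z)$. By (20), the final sum $M'$ satisfies $\mathbb EV_0(M')\le V_{T'}(0)+O(\kappa)$. Also, $M'-M^{(2)}$ is a martingale sum with second moment $O(\delta T)$. By (19),
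$$\mathbb Eh(M^{(2)})\le V_{T'}(0)+o(\sqrt T).\tag{21}$$

Finally, run the benchmark policy independently of Phase 1. In each of its first $T'$ rounds, generate a variable $\tilde\xi_t$ as follows. If the policy pulls $a\in S$, draw $\tilde\xi_t$ from $\tilde P_a$, coupled to the real noise with mean squared difference $O(\delta)$. This is possible because $\tilde P_a$ and $P_a$ are within total variation $\delta$. In any other round, draw $\tilde\xi_t$ independently from $\tilde P_a$ for a fixed $a\in S$.

Let $\tilde M_t$ be the partial sums of these variables. By the definition of $V_j$, the process $V_{T'-t}(\tilde M_t)$ is a submartingale, so $V_{T'}(0)\le\mathbb EV_0(\tilde M_{T'})$. By (17), the expected number of rounds without a pull in $S$ is $O(\sqrt T)$. Also $T-T'=O(\delta T)$. Hence
$$\mathbb E\|\tilde M_{T'}-M^*\|^2=O(\delta T+\sqrt T)=o(T).$$
With (19), this gives $V_{T'}(0)\le\mathbb Eh(M^*)+o(\sqrt T)$. Together with (21), this proves (18) and completes the proof. ∎
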